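# When Symmetry Cannot Break: Bias, Highest Weights, and Global Recovery in Transport Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a variational family is generated by a Lie group $G$, and that its base and the standardized target are invariant under a compact group $H$. Berthet, Bartlett, Elie and Wu showed that the gradient of the Kullback–Leibler (KL) loss at the true parameter then lies in a *bias subspace*. We ask for which groups and sample spaces the *global minimizers* are symmetric, whatever the base and the target. For linear and affine actions on connected analytic manifolds, we prove that this requires every symmetry-breaking motion to be imitated by a bias direction. Hence every nontrivial model without bias, including the gauge-fixed models, has a base and a target for which all minimizers break the symmetry. We then classify the models in which breaking the symmetry has a positive distribution-free cost. In these models the data lie on a cone of highest weight vectors of a semisimple group, and the bias subspace supplies the dilations of that cone. The optimal cost is an explicit boundary entropy. For reductive groups, the same condition is necessary and sufficient for all minimizers to be symmetric. On Euclidean space it leaves exactly six types of irreducible blocks.

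## 1 Introduction

Variational inference (VI) replaces a target distribution by its best approximation in a tractable family. The family is usually misspecified, so one wants to know which features of the target survive. Margossian and Saul (2025) proved that a shared symmetry protects the mean and the correlation matrix of a log-concave target. They conjectured that every symmetry protects some statistic.

Berthet et al. (2026) studied this conjecture for families obtained by pushing an $H$-invariant base forward by a Lie group $G$. They split the Lie algebra as
$$\mathfrak g=\mathfrak n\oplus\mathfrak g^H_{\rm bias}\oplus\mathfrak g^\perp ,$$
into redundant, symmetry-preserving and symmetry-breaking directions. Only the middle summand can carry a gradient at the true parameter. At first order that summand is therefore a defect, and one of their remedies is to remove it, for example by passing from $\mathrm{GL}(d)$ to $\mathrm{SL}(d)$.

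Their constraint depends on the group actions alone. Existing guarantees about minimizers also assume convexity, unimodality or uniqueness. This suggests a question about the triple formed by the sample space $\mathcal X$ and the two groups:

> For which $(\mathcal X,G,H)$ does symmetry alone force the variational optimum to be symmetric?

The answer reverses the role of the bias subspace. It is what makes global recovery possible.

**Main contributions.**

1. **An obstruction to recovery** (Theorem 5.1). If a symmetric minimizer always exists, then bias directions must reproduce the motion of $H$-orbits under every direction of $\mathfrak g$. Symmetry breaking therefore occurs in five of the six guiding examples of Berthet et al., and in the sixth after gauge fixing.

2. **A classification** (Theorem 5.4). Every asymmetric parameter loses to a symmetric one by a distribution-free margin if and only if the model is *horospherical*, an explicit algebraic condition. When the total group $GH$ is reductive, this is also equivalent to the symmetry of all minimizers. Corollary 5.6 lists the resulting blocks on $\mathbb R^d$.

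3. **The exact margin** (Theorem 5.5). In a horospherical model, each value of the loss is an average of its values at symmetric parameters plus an entropy on a flag manifold. That entropy does not depend on the base or the target, and it is the best possible margin.

**Organization.** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 collects three lemmas. Section 5 contains the main results and examples, and Section 6 discusses their scope. The longer proofs are in the appendices.

## 2 Related work

**Symmetry in variational inference.** Margossian, Rankin and Saul (2025) extended the location-scale guarantees to $f$-divergences and weakened log-concavity to unimodality. Zellinger and Vergari (2026) allow multimodal targets for the forward KL and $\alpha$-divergences, under convexity conditions on the base. Marks, Paccagnan and van der Wilk (2026) treat general groups, assuming that the minimizer is unique. Individual failures, such as a location family fitted to a bimodal target, are well known. We are not aware of an earlier characterization of the models in which failure is impossible. Our framework and the bias subspace come from Berthet et al. (2026).

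**Symmetric critical points and symmetric minimizers.** First-order results of this kind are instances of symmetric criticality (Palais, 1979). Symmetric minimizers are usually obtained by averaging over the group, which needs a convex problem (Orbanz, 2024) or a model closed under averaging (Chlon and Chlon, 2026). Transport families generally offer neither. Our use of almost invariant measures follows the Hunt–Stein tradition (Bondar and Milnes, 1981).

**Scatter estimation and boundaries.** Tyler (1987) used the direction of an elliptical vector to estimate its shape without knowing its radial law. The warm-up in Section 5.1 is an elementary use of that idea, and we claim no novelty for it. Its generalization uses the Iwasawa decomposition, as in Harish-Chandra's formula for spherical functions. The entropy that appears is that of Furstenberg (1963), and cones of highest weight vectors were studied by Vinberg and Popov (1972). Our main point is the converse: the statistical requirement forces this geometry.

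## 3 Problem description

### 3.1 Linear transport models

**Definition 3.1 (Linear transport model).** Let $V$ be a Euclidean space. A *model* consists of

- a compact group $H\subset \mathrm O(V)$;
- a closed group $G\subset\mathrm{GL}(V)$ normalized by $H$, such that $K/H$ is connected, where $K=GH$;
- a connected, embedded, real-analytic submanifold $\mathcal X\subset V$ that is $K$-invariant and spans $V$.

Affine actions on $\mathbb R^d$ are included through $x\mapsto(x,1)$. We repeatedly use that a nonzero analytic function on $\mathcal X$ vanishes only on a null, nowhere dense set.

Densities are taken with respect to the volume of $\mathcal X$, and *invariant* means $H$-invariant. We standardize so that the true parameter is the identity $e$. For an invariant base $q$ and an invariant target $p$, put
$$q_k=k_\sharp q,\qquad \mathcal L(k)=\mathrm{KL}(q_k\,\|\,p)\in[0,\infty].$$
Since $q_{gh}=q_g$, minimizing over $G$ and over $K$ is the same problem. The pair $(q,p)$ is *admissible* if both densities are smooth and positive, the stabilizer of $q$ in $K$ is $H$, and $\mathcal L\not\equiv\infty$.

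**Standing assumption.** At least one well-specified problem is regular. That is, there is an admissible pair $(r,r)$ for which $\ell(k)=\mathrm{KL}(r_k\|r)$ is finite and smooth on $K$.

All six examples of Berthet et al. (2026) satisfy these requirements. We write $\mathfrak k$ and $\mathfrak h$ for the Lie algebras of $K$ and $H$. For an $\mathrm{Ad}_H$-invariant inner product on $\mathfrak g$, their three subspaces are
$$\mathfrak n=\mathfrak g\cap\mathfrak h,\qquad \mathfrak b:=\mathfrak g^H_{\rm bias}=\mathfrak g^H\cap\mathfrak n^\perp,\qquad \mathfrak g^\perp=(\mathfrak g^H)^\perp\cap\mathfrak n^\perp .$$
Thus $\mathfrak k=\mathfrak h\oplus\mathfrak b\oplus\mathfrak g^\perp$.

### 3.2 Recovery and the symmetry margin

Let $W$ be the normalizer of $H$ in $K$. We call its elements *symmetric*. For an admissible base, $q_k$ is invariant exactly when $k^{-1}Hk\subset H$. This is equivalent to $k\in W$, since the two compact groups have the same dimension and number of components.

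In the original coordinates, finding a symmetric parameter means finding the coset $g^*W$ of the true parameter. In the covariance model, this coset is the scatter matrix up to scale.

**Definition 3.2 (Recovery and margin).** A model is *recovering* if, for every admissible pair, all global minimizers of $\mathcal L$ lie in $W$. It *breaks* if, for some admissible pair, none does. The *margin* of $k\in K$ is
$$\Delta(k)=\inf\Big\{\mathcal L(k)-\inf_{W}\mathcal L\Big\},$$
where the outer infimum runs over all pairs of invariant densities with $\mathcal L(k)<\infty$.

A positive margin is a price for breaking the symmetry that no choice of distributions can reduce.

## 4 Compactness, orbits, and almost invariant densities

The first lemma is a convergence-of-types argument (cf. Billingsley, 1966).

**Lemma 4.1 (Existence of minimizers).** *The sets $\{\mathcal L\le C\}$, $C<\infty$, are compact.*

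*Proof.* The probability measures $\nu$ on $V$ with $\mathrm{KL}(\nu\|p)\le C$ form a weakly compact set, and none of them charges a proper subspace. Let $\mathcal L(k_n)\le C$. If $\|k_n\|\to\infty$ and $k_n/\|k_n\|\to T$, then $|k_nx|\to\infty$ off the null set $\ker T$, contradicting tightness. So a subsequence converges to a matrix $T$ with $\mathrm{KL}(T_\sharp q\|p)\le C$. Then $T$ is invertible, and $T\in K$ because $K$ is closed. ∎

Let $\widehat H$ be the group of invertible linear maps that preserve every $H$-orbit in $\mathcal X$. It is compact because $\mathcal X$ contains a basis. It preserves the $H$-invariant probability on each orbit, by uniqueness of that measure, and hence it preserves every invariant distribution. Applying this to $r$ gives $K\cap\widehat H=H$.

For matrices $v,v'$ we write $vx\equiv v'x$ when $vx-v'x\in\mathfrak hx$. This says that the two velocities at $x$ agree up to a vector tangent to the orbit.

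**Lemma 4.2 (Infinitesimal identifiability).** *The Lie algebra of $W$ is $\mathfrak w=\mathfrak h\oplus\mathfrak b$. If $v\in\mathfrak k$ and $vx\equiv0$ on a somewhere dense subset of $\mathcal X$, then $v\in\mathfrak h$.*

*Proof.* Clearly $\mathfrak h\oplus\mathfrak b\subset\mathfrak w$. If $v\in\mathfrak w$, then $\mathrm{Ad}_hv-v\in\mathfrak h$ for all $h\in H$. So the $\mathfrak g^\perp$-component of $v$ is fixed by $H$, and it vanishes.

For the second claim, let $f$ be an invariant polynomial. By analyticity, $df_x(vx)=0$ on all of $\mathcal X$. Invariant polynomials separate the orbits of a compact group, so $e^{tv}\in K\cap\widehat H=H$ for all $t$. ∎

**Lemma 4.3 (Almost invariant densities).** *Let $R\supset H$ be a closed amenable subgroup of $\mathrm{GL}(V)$ that preserves $\mathcal X$ and has finitely many components. There are invariant densities $p^n$ such that $\mathrm{KL}(p^n_k\|p^n)\to0$ for every $k\in R$, boundedly on compact sets.*

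*Proof.* Choose a compact symmetric generating neighborhood $C\subset R$ with $HC=C$, and let $|k|=\min\{n\ge1:k\in C^n\}$. The Haar measure of $C^n$ grows at most exponentially. For large $a$ there is therefore a probability measure $\chi\propto e^{-a|k|}dk$, where $dk$ is left Haar measure. It is left $H$-invariant and satisfies $k_\sharp\chi\le e^{a|k|}\chi$.

Reiter's condition for amenability gives probability measures $\beta_n$ on $R$ with $\|k_\sharp\beta_n-\beta_n\|_{\rm TV}\to0$ for all $k$. By dominated convergence, $\nu_n=\chi*\beta_n$ has the same property.

Put $p^n=\int r_k\,d\nu_n(k)$. The ratio $Z=p^n_k/p^n$ is at most $e^{a|k|}$, so
$$\mathrm{KL}(p^n_k\|p^n)\le \mathbf E_{p^n}[Z(Z-1)]\le e^{a|k|}\,\mathbf E_{p^n}|Z-1|\to0 .\qquad ∎$$

We use the structure theory of real Lie groups as presented in Knapp (2002). We also need a standard consequence of Lie's theorem:

**(N)** If $\mathfrak j$ is a Lie algebra of matrices, then $[\mathfrak j,\operatorname{rad}\mathfrak j]$ consists of nilpotent matrices. In particular, it meets $\mathfrak h$ only in $0$.

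## 5 Main results: obstruction, classification, and exact margin

### 5.1 Warm-up: the covariance model

Take $G=\mathrm{GL}(d)$ and $H=\mathrm O(d)$. A sample from the base is $R\Theta$, with $\Theta$ uniform on the sphere and independent of $R$. Given its direction, $AR\Theta$ has the radial law of the isotropic rescaling of the base by $|A\Theta|$. The chain rule for KL gives
$$\mathcal L(A)=\mathbf E\,\mathcal L(|A\Theta|I_d)+\big(d\,\mathbf E\log|A\Theta|-\log|\det A|\big).\tag{1}$$
The bracket is the divergence of the law of $A\Theta/|A\Theta|$ from the uniform law. An anisotropic fit therefore loses to some isotropic one. The competitors $|A\Theta|I_d$ lie along the bias subspace, so they are not available in $\mathrm{SL}(d)$.

### 5.2 Bias directions must imitate symmetry breaking

Let $\mathcal X_0$ be the union of the principal $H$-orbits. It is open, dense and $W$-invariant, and $\mathcal X_0\to\mathcal X_0/H$ is a smooth fiber bundle (Bredon, 1972). For $u\in\mathfrak k$, define
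$$B_u=\{b\in\mathfrak b:\ \text{for every }x\in\mathcal X_0\text{ there is }u'\in\mathrm{Ad}_Hu\text{ with }bx\equiv u'x\}.$$
An element of $B_u$ moves each orbit as $u$ moves one of the points of that orbit.

**Theorem 5.1 (Imitation).** *Suppose that the model does not break. For every $u\in\mathfrak k$ the set $B_u$ is compact, and for every $x_0\in\mathcal X_0$ it contains an element $b$ with $bx_0\equiv ux_0$.*

The proof is in Appendix A. It places a little base mass near finitely many orbits and rewards that mass for moving as $u$ moves it. A symmetric minimizer must then find a bias direction that collects all these rewards at once.

**Corollary 5.2 (Models that break).** *The model breaks in each of the following cases.*

1. *$\mathfrak b=0$ and $\mathfrak g^\perp\ne0$.*
2. *Some $u\in\mathfrak k\setminus\mathfrak w$ commutes with $\mathfrak h$. This holds whenever $H$ is finite and $\mathfrak g^\perp\neq0$.*
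3. *$\mathcal X=\mathbb R^d$, $H\subset\mathrm O(d)$, and $G$ is an affine group containing all translations along a vector $\mu$ that $H$ does not fix.*

*Proof.* Suppose that the model does not break.

In case 1, Theorem 5.1 gives $ux\equiv0$ on $\mathcal X_0$ for every $u$. So $\mathfrak k=\mathfrak h$ by Lemma 4.2, a contradiction.

In case 2, $\mathrm{Ad}_Hu$ is finite. Take $b\in B_u$. One of the finitely many sets $\{x:bx\equiv u'x\}$ is somewhere dense. Then $b-u'\in\mathfrak h$, which forces $u\in\mathfrak w$.

In case 3, let $u$ generate the translations along $\mu$, and let $\Pi$ project onto the orthogonal complement of the $H$-fixed vectors. Any $b\in B_u$ commutes with $H$, so $\langle\Pi x,bx\rangle$ is a homogeneous quadratic form in $\Pi x$. Its absolute value is at most $|\mu||\Pi x|$, so it vanishes. Theorem 5.1 now gives $\langle\Pi x_0,\mu\rangle=0$ for all $x_0\in\mathcal X_0$. Hence $\Pi\mu=0$, a contradiction. ∎

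**Remark (Size and role of the perturbation).** The base and target constructed in Appendix A are arbitrarily close to $r$ in total variation. The base must be allowed to vary. On the sphere, a base proportional to $1+\kappa x_3$ gives a loss that is affine in the cosine of the tilt, so this base always has a symmetric minimizer.

### 5.3 The classification and the exact margin

Let $\mathfrak l\subset\mathfrak{gl}(V)$ be semisimple, with an $H$-invariant Cartan decomposition $\mathfrak l=\mathfrak u\oplus\mathfrak p$. By Weyl's unitary trick we may choose the inner product on $V$ so that $H$ is orthogonal, $\mathfrak u$ is skew and $\mathfrak p$ is symmetric.

For $u\in\mathfrak p$, define the *dilation* $D_u$ as follows. On each $\mathfrak l$-isotypic component of $V$, it is multiplication by the largest eigenvalue of $u$ on that component.

**Definition 5.3 (Horospherical model).** A model is *horospherical* if the following hold.

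- **(C1)** $\mathfrak k=\mathfrak l\oplus\mathfrak c$ is a direct sum of ideals. The ideal $\mathfrak l$ is semisimple without compact factors (possibly zero), it has an $H$-invariant Cartan decomposition $\mathfrak u\oplus\mathfrak p$, and $\mathfrak h\oplus\mathfrak b=\mathfrak u\oplus\mathfrak c$.
- **(C2)** For every $u\in\mathfrak p$, every $H$-orbit in $\mathcal X$ meets $\ker(u-D_u)$.
- **(C3)** For every $u\in\mathfrak p$, the map $D_u$ commutes with $H$, and some $b\in\mathfrak b$ satisfies $e^{t(b-D_u)}\in\widehat H$ for all $t$.

Condition (C1) identifies $\mathfrak g^\perp$ with the tangent space of a symmetric space of noncompact type. Condition (C2) says that a symmetry turns each data point into a sum of highest weight vectors. Condition (C3) says that the dilations are bias directions, up to motions that invariant distributions cannot detect.

**Theorem 5.4 (Classification).** *The following are equivalent.*

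- **(A)** *$\Delta(k)>0$ for every $k\in K\setminus W$.*
- **(B)** *The model is recovering, and $[\mathfrak h,\operatorname{rad}\mathfrak k]=0$.*
- **(C)** *The model is horospherical.*

*In particular, when $\mathfrak k$ is reductive, the model is recovering if and only if it is horospherical.*

To describe the margin, assume (C). Let $S$ and $U$ be the connected groups with Lie algebras $\mathfrak l$ and $\mathfrak u$. Fix an Iwasawa decomposition $S=U\exp(\mathfrak a)N_+$, and let $F\subset V$ be the subspace fixed by $N_+$. Let
$$\mathcal F=\{hF:h\in H\},$$
a compact manifold of subspaces, and let $\sigma$ be its $H$-invariant probability measure. Since $K/H$ is connected, (C1) gives $K=\exp(\mathfrak p)W$.

**Theorem 5.5 (Exact margin).** *In a horospherical model, $S$ acts on $\mathcal F$, and*
$$\Delta(sw)=\mathrm{KL}(s_\sharp\sigma\,\|\,\sigma)\qquad(s\in\exp\mathfrak p,\ w\in W).$$
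*This number is positive unless $s=e$.*

*Proof.* **Step 1: Dilations.** Group the irreducible $\mathfrak l$-submodules of $V$ by their highest restricted weight $\lambda\in\mathfrak a^*$. This gives $V=\bigoplus V_\lambda$ and $F=\bigoplus F_\lambda$, where $F_\lambda$ is the $\lambda$-weight space of $V_\lambda$.

For $a$ in the open positive chamber, $D_a$ equals $\lambda(a)$ on $V_\lambda$, and $\ker(a-D_a)=F$. So $\mathcal X\subset HF$ by (C2), and $H$ preserves each $V_\lambda$ by (C3).

For any $a\in\mathfrak a$, let $\delta(a)$ act on $V_\lambda$ by $e^{\lambda(a)}$. It commutes with $K$, and it equals $e^{D_{a_1}}e^{-D_{a_2}}$ for some $a_1,a_2$ in the chamber. By (C3), it preserves $\mathcal X$ and acts on invariant distributions as an element of $W$ does. Hence the closed amenable group $R=HU\delta(\mathfrak a)$ preserves $\mathcal X$, normalizes $H$, and satisfies
$$\mathcal L(w):=\mathrm{KL}(q_w\|p)\ge\inf_W\mathcal L\qquad(w\in R).\tag{2}$$

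**Step 2: A fibration.** Let $\mathcal X'$ be the set of points of $\mathcal X$ whose $V_\lambda$-components are all nonzero. It has full measure. We claim that
$$y\in F\cap\mathcal X',\quad k\in HS,\quad ky\in F\quad\Longrightarrow\quad kF=F.\tag{3}$$
Since $\exp(\mathfrak a)N_+$ preserves $F$, we may take $k\in HU$.

For $x\ne0$, define $\mu(x)\in\mathfrak p$ by $\langle\mu(x),v\rangle=\langle x,vx\rangle/|x|^2$, using the Killing form on $\mathfrak p$. The map $\mu$ is $HU$-equivariant. Decomposing $v$ along the Iwasawa decomposition shows that, on $F_\lambda$, the map $\mu$ is constant and equal to the vector $a_\lambda\in\mathfrak a$ dual to $\lambda$. Therefore $\mathrm{Ad}_ka_\lambda=a_\lambda$.

All weights of $V_\lambda$ have norm at most $|\lambda|$, so $F_\lambda$ is the top eigenspace of $a_\lambda$ in $V_\lambda$. Thus $kF_\lambda=F_\lambda$, which proves (3).

By (3) and the inclusion $\mathcal X\subset HF$, each $x\in\mathcal X'$ lies in exactly one subspace $\theta(x)\in\mathcal F$. For the same reasons, $HS$ preserves $\mathcal F$. The map $\theta$ is continuous, and it is equivariant under $HS$ and under $R$.

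**Step 3: The chain rule.** An invariant distribution $q$ has $\theta$-marginal $\sigma$. Because $H$ is transitive on $\mathcal F$, it has a unique $H$-equivariant family of conditional laws $(q^\beta)_{\beta\in\mathcal F}$. Equivariance and uniqueness give, for all $\beta\in\mathcal F$ and $w\in R$,
$$\mathrm{KL}(q^\beta\|p^\beta)=\mathrm{KL}(q\|p),\qquad w_\sharp q^\beta=(q_w)^{w\beta}.$$

For $h\in H$, write $h^{-1}sh=\kappa e^an$ in the Iwasawa decomposition, and put $w_h=h\kappa\delta(a)h^{-1}\in R$. The maps $s$ and $w_h$ agree on $\beta=hF$. So the conditional law of $q_s$ on $s\beta$ is $(q_{w_h})^{s\beta}$, and its divergence from $p^{s\beta}$ is $\mathcal L(w_h)$. The chain rule yields
$$\boxed{\ \mathcal L(s)=\int_H\mathcal L(w_h)\,dh+\mathrm{KL}(s_\sharp\sigma\|\sigma).\ }\tag{4}$$

By (2), $\Delta(s)\ge\mathrm{KL}(s_\sharp\sigma\|\sigma)$. For the reverse inequality, take $q=p=p^n$ from Lemma 4.3. The $w_h$ range over a compact subset of $R$, so the integral in (4) tends to $0$. Finally, replacing $q$ by $q_w$ shows that $\Delta(sw)=\Delta(s)$.

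**Step 4: Positivity.** Suppose that $s=e^v$ preserves $\sigma$, with $0\ne v\in\mathfrak p$. Since $s$ is positive definite, each sequence $s^n\beta$ converges in the Grassmannian to a fixed point of $s$. By Poincaré recurrence, $s$ fixes almost every $\beta$, and hence every $\beta$. So $v$ preserves every $\beta\in\mathcal F$.

The elements of $\mathfrak l$ with this property form an ideal, which must contain a simple ideal $\mathfrak l_1$. The representation of $\mathfrak l_1$ on $F$ kills $\mathfrak l_1\cap\operatorname{Lie}(N_+)\ne0$, so it is zero. Then $\mathfrak l_1$ kills $SF$, which spans $V$. This is impossible. ∎

*Proof of Theorem 5.4.* Theorem 5.5 shows that (C) implies (A).

Assume (A). A global minimizer $k$ has $\Delta(k)\le0$, so the model is recovering. Let $R$ be the product of $H$ and the connected solvable radical of $K$. Lemma 4.3, with $q=p=p^n$, gives $\Delta\le0$ on $R$. Hence $R\subset W$, and $[\mathfrak h,\operatorname{rad}\mathfrak k]\subset\mathfrak h$. This bracket vanishes by (N), which proves (B).

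The remaining implication, from (B) to (C), is proved in Appendix B. ∎

### 5.4 Guiding examples and the Euclidean list

**Cones of highest weight vectors.** Let $S\subset\mathrm{GL}(V)$ be a nontrivial connected semisimple group without compact factors, acting irreducibly. Let $y\neq0$ be a highest weight vector, and take
$$\mathcal X=Sy=\mathbb R_{>0}\,Uy,\qquad G=\mathbb R_{>0}\,S,\qquad H=U.$$
The standing assumption holds with $r\propto e^{-|x|^2}$, whose stabilizer is compact and contains the maximal compact subgroup $U$. Each $D_u$ is a scalar, and the model is horospherical. So every symmetric space $S/U$ of noncompact type is the parameter recovered by some model.

The covariance model is the case $S=\mathrm{SL}(d)$, and its margin is the bracket in (1).

The Lorentz group acting on the forward light cone in $\mathbb R^{1,3}$ gives another case. Here VI recovers the rest frame of an isotropic radiation field, whatever its true and assumed energy spectra. The boundary $\mathcal F$ is the celestial sphere, and a boost of rapidity $\zeta$ has margin
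$$\Delta=\int_{-1}^1\log(\cosh\zeta+c\sinh\zeta)\,dc=2(\zeta\coth\zeta-1).$$

**Corollary 5.6 (Affine models on Euclidean space).** *Let $\mathcal X=\mathbb R^d$, let $G$ be affine, and assume (A). With the origin at a fixed point of $S$,*
$$\mathbb R^d=E_0\oplus E_1\oplus\dots\oplus E_m,\qquad S=S_1\times\dots\times S_m ,$$
*where $S_j$ acts only on $E_j$. Each $S_j$ is one of*
$$\mathrm{SL}(n,\mathbb R),\quad \mathrm{SL}(n,\mathbb C),\quad \mathrm{SL}(n,\mathbb H),\quad \mathrm{Sp}(2n,\mathbb R),\quad \mathrm{Sp}(2n,\mathbb C)$$
*in its standard representation, or $\mathrm{Spin}(9,1)$ on $\mathbb R^{16}$. Each of the six types occurs.*

The proof is in Appendix C. Table 1 applies the results to the examples of Berthet et al. (2026) and to some close relatives.

**Table 1.** Global behavior over all admissible pairs, for $d,m,n\ge2$. In the last two rows, $\mathrm{GL}(m)\times\mathrm{GL}(n)$ acts by left and right multiplication, and the symmetry group is the image of $\mathrm O(m)\times\mathrm O(n)$.

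| Model | $\dim\mathfrak b$ | Outcome | Reason |
|---|---|---|---|
| Reflection, Euclidean, Sphere, Square | 0 | breaks | Corollary 5.2(1) |
| Permutation | 1 | breaks | Corollary 5.2(2) |
| Covariance, $\mathrm{GL}(d)$ | 1 | positive margin | Theorem 5.5 |
| Gauge-fixed covariance, $\mathrm{SL}(d)$ | 0 | breaks | Corollary 5.2(1) |
| Full location-scale, $H=\mathrm O(d)$ | 1 | breaks | Corollary 5.2(3) |
| Light cone, Lorentz group with scale | 1 | positive margin | Theorem 5.5 |
| Interior of the light cone, same groups | 1 | not recovering | (C2) fails |
| Rank-one $m\times n$ matrices | 1 | positive margin | Theorem 5.5 |
| All $m\times n$ matrices | 1 | not recovering | (C2) fails |

## 6 Discussion and future directions

**Gauge fixing versus normalizing afterwards.** Removing the bias subspace makes the true parameter stationary for all invariant pairs. By Corollary 5.2, it also guarantees that some pair has only asymmetric minimizers, as long as anything is left to estimate. In a horospherical model, the procedure with a distribution-free guarantee is to optimize over the bias directions and discard them afterwards.

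**Approximate symmetry and approximate optimization.** Suppose that the actual target $p'$ satisfies $|\log(p'/p)|\le\varepsilon$ for some invariant $p$. The two losses differ by at most $\varepsilon$. So any parameter $k$ within $\eta$ of a finite optimum for $p'$ satisfies $\Delta(k)\le\eta+2\varepsilon$. Theorem 5.5 turns this into an explicit error bound that involves no curvature constant of the target.

**Further extensions.** We do not know whether every recovering model automatically satisfies the condition on the radical in (B). The borderline is visible on the cylinder $\{(z,y):z\in\mathbb R^2,\ |z|=1,\ y\in\mathbb R\}$, with $H=\mathrm{SO}(2)$ and the transports $y\mapsto y+\alpha\cdot z+c$. There $\mathcal L(\alpha,c)$ is the average of $\mathcal L(0,c+\alpha\cdot z)$ over $z$. A symmetric minimizer always exists, but the margin is zero by Lemma 4.3. Our results also leave open the corresponding questions for a single fixed base, for local minimizers, and for actions with no linear realization.

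## Appendix A. Proof of Theorem 5.1

If an $H$-orbit is open, then it is all of $\mathcal X$, so $K=H$ and there is nothing to prove. Assume that the principal orbits have codimension $c\ge1$.

**Step 1: Reduction to finitely many orbits.** Take $x_0,\dots,x_m\in\mathcal X_0$ in distinct orbits. Charts of $\mathcal X_0/H$ give invariant submersions $\phi_i$ into $\mathbb R^c$ with $\phi_i(x_i)=0$. We define them on disjoint, relatively compact, invariant neighborhoods of the orbits $Hx_i$. Put
$$\tau_i(v)=d\phi_i(vx_i).$$
Then $vx_i\equiv v'x_i$ if and only if $\tau_i(v)=\tau_i(v')$.

By Lemma 4.2 we can add points so that $(\tau_0,\dots,\tau_m)$ is injective on $\mathfrak b$, and we always do so. This bounds $B_u$. The condition that a point $x$ imposes in the definition of $B_u$ is closed, and it depends only on $Hx$. Hence $B_u$ is compact.

By the finite intersection property, it now suffices to prove the following. For each such finite set and each $\gamma>0$, there is $b\in\mathfrak b$ with
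$$|\tau_0(b)-\tau_0(u)|\le\gamma,\qquad \operatorname{dist}\big(\tau_i(b),\tau_i(\mathrm{Ad}_Hu)\big)\le\gamma\quad(1\le i\le m).\tag{5}$$

**Step 2: The base and the target.** Choose smooth functions $\psi_i:\mathbb R^c\to[0,1]$. We require $\psi_0$ to equal $1$ at $\tau_0(u)$, and $\psi_i$ to equal $1$ on $\tau_i(\mathrm{Ad}_Hu)$ for $i\ge1$. Each is supported within distance $\gamma$ of the set where this value is prescribed.

For small $t>0$, put $f_t=\sum_i\psi_i(\phi_i/t)$, extending each term by zero. This function is smooth and invariant, with values in $[0,1]$. Its Lipschitz constant is $O(1/t)$, and its support has volume $O(t)$.

Fix a nonnegative smooth bump function $\xi$ on $\mathbb R^c$. Let $\rho^t$ be the equally weighted mixture of the $m+1$ densities proportional to $\xi(\phi_i/t^2)$. Then $\mathrm{KL}(\rho^t\|r)=O(\log(1/t))$. With $\epsilon=\sqrt t$, define
$$q^t=(1-\epsilon)r+\epsilon\rho^t,\qquad p^t\propto re^{f_t}.$$

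The compensation identity for mixtures reads
$$(1-\epsilon)\ell(k)+\epsilon\,\mathrm{KL}(\rho^t_k\|r)=\mathrm{KL}(q^t_k\|r)+(1-\epsilon)\mathrm{KL}(r\|q^t)+\epsilon\,\mathrm{KL}(\rho^t\|q^t).$$
The last two terms are finite and do not depend on $k$. Up to an additive constant, the loss of $(q^t,p^t)$ is therefore
$$\Phi_t(k)=(1-\epsilon)\Big[\ell(k)-\int f_t\,dr_k\Big]+\epsilon\Big[\mathrm{KL}(\rho^t_k\|r)-\int f_t\,d\rho^t_k\Big].\tag{6}$$

**Step 3: Localization and admissibility.** We have $\Phi_t(e)\le o(1)$. Suppose that $\Phi_t(k)\le\Phi_t(e)$. For small $t$, (6) gives $\ell(k)\le2$, so $k$ lies in a fixed compact set by Lemma 4.1. On this set $\int f_t\,dr_k=O(t)$, and (6) then gives $\ell(k)=o(1)$.

The compact sets $\{\ell\le\eta\}$ decrease to $H$ as $\eta\downarrow0$. Hence $\{\Phi_t\le\Phi_t(e)\}$ eventually lies in any given neighborhood of $H$.

This applies in particular to the stabilizer of $q^t$, a compact group containing $H$. Every compact subgroup in a small enough neighborhood of $H$ is conjugate to a subgroup of $H$ (Montgomery and Zippin, 1942). So the stabilizer equals $H$, and $(q^t,p^t)$ is admissible for small $t$.

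Since the model does not break, $\Phi_t$ has a minimizer $w_t\in W$. It approaches $H$. After right multiplication by an element of $H$, we may write $w_t=e^{b_t}$ with $b_t\in\mathfrak b$ and $b_t\to0$.

**Step 4: Comparison with $e^{tu}$.** Let $J_k$ denote the Jacobian of $k$ on $\mathcal X$. Then
$$\mathrm{KL}(\rho^t_k\|r)-\mathrm{KL}(\rho^t\|r)=\int\log\frac{r(x)}{r(kx)J_k(x)}\,d\rho^t(x).$$
This tends to $0$ as $k\to e$, uniformly in $t$, because the supports lie in one compact set.

Also $\ell(w_t)\ge0$ and $\ell(e^{tu})=O(t)=o(\epsilon)$. Dividing the inequality $\Phi_t(w_t)\le\Phi_t(e^{tu})$ by $\epsilon$ gives
$$\int f_t\,d\rho^t_{w_t}\ge\int f_t\,d\rho^t_{e^{tu}}-o(1).\tag{7}$$

The $i$th component of $\rho^t$ is the law of $hx$, where $h$ has Haar distribution and $x$ is within $O(t^2)$ of $x_i$. Replacing $x$ by $x_i$ changes either integral by $O(t)$. Moreover,
$$\phi_i(e^{tu}hx_i)=t\,\tau_i(\mathrm{Ad}_{h^{-1}}u)+O(t^2),\qquad \phi_i(w_thx_i)=\phi_i(w_tx_i).$$
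So (7) becomes
$$\sum_{i=0}^m\psi_i\big(\phi_i(e^{b_t}x_i)/t\big)\ge m+\int_H\psi_0\big(\tau_0(\mathrm{Ad}_hu)\big)\,dh-o(1).$$

The integral on the right is positive. Each of the $m+1$ terms on the left is at most $1$, so all of them are positive for small $t$. In particular, $\phi_i(e^{b_t}x_i)=O(t)$ for every $i$.

The map $b\mapsto(\phi_i(e^bx_i))_i$ has injective differential at $0$, so $b_t=O(t)$. Any limit point $b$ of $b_t/t$ has $\tau_i(b)\in\operatorname{supp}\psi_i$ for all $i$. This proves (5). ∎

## Appendix B. Proof that (B) implies (C)

Assume (B). Minimizers exist by Lemma 4.1, so the model does not break and Theorem 5.1 applies.

### B.1 The structure of the Lie algebra

We first show that every compact group $U'$ with $H\subset U'\subset K$ lies in $W$. Take the base $r$ and the target $p=\int_{U'}r_k\,dk$. This pair is admissible, since convexity gives $\mathcal L(e)\le\int_{U'}\ell(k^{-1})\,dk<\infty$. If $w$ is a minimizer, then so is every element of $U'w$. Thus $U'w\subset W$, and $U'\subset W$.

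By Corollary 5.2(2), every element of $\mathfrak k$ that commutes with $\mathfrak h$ lies in $\mathfrak w$. In particular, $\operatorname{rad}\mathfrak k\subset\mathfrak w$.

A compact group of automorphisms preserves some Levi subalgebra (Mostow, 1956). By Cartan's fixed point theorem, it also preserves some Cartan decomposition of that subalgebra. Choose both for $H$, and write the simple ideals as $\mathfrak s_i=\mathfrak u_i\oplus\mathfrak p_i$.

Connected linear semisimple groups have finite center, so $H$ and the groups $\exp\mathfrak u_i$ generate a compact group. Hence every $\mathfrak u_i$ lies in $\mathfrak w$. The nonzero $\mathfrak p_i$ are irreducible and pairwise inequivalent under $\bigoplus\mathfrak u_i$. Therefore $\mathfrak w\cap\bigoplus\mathfrak p_i$ is the sum of some of them.

Let $\mathfrak l=\mathfrak u\oplus\mathfrak p$ be the sum of the $\mathfrak s_i$ that are not contained in $\mathfrak w$. It is $H$-invariant and has no compact factors. Let $\mathfrak c$ be the sum of the radical and the remaining $\mathfrak s_i$. Then $\mathfrak w=\mathfrak u\oplus\mathfrak c$.

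No nonzero element of $\mathfrak p$ commutes with $\mathfrak h$, so $\mathfrak p=[\mathfrak h,\mathfrak p]$. The centralizer of the radical is an ideal containing $\mathfrak h$. It therefore contains $\mathfrak p$, and also $\mathfrak l=\mathfrak p+[\mathfrak p,\mathfrak p]$. So $[\mathfrak l,\mathfrak c]=0$, which proves (C1).

### B.2 Imitating directions act conformally on quotients

Let $\mathcal C$ be the set of $v\in\mathfrak w$ with the following property: for each $x\in\mathcal X_0$, we have $vx\equiv u'x$ for some $u'\in\mathfrak p$ of Killing norm at most $1$.

The set $\mathcal C$ contains $\mathfrak h$. It is bounded modulo $\mathfrak h$, as in Step 1 of Appendix A. It is invariant under the identity component $W^0$, which preserves $\mathfrak h$, $\mathcal X_0$ and the unit ball of $\mathfrak p$.

Its span $\mathfrak j$ is therefore an ideal of $\mathfrak w$. The group $W^0$ acts on $\mathfrak j/\mathfrak h$ preserving a bounded spanning set, and hence an inner product. So $\mathfrak j/\mathfrak h$ is a compact Lie algebra.

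It follows that $[\mathfrak j,\operatorname{rad}\mathfrak j]\subset\mathfrak h$, and this bracket vanishes by (N). Thus $\mathfrak j$ is reductive. Each of its simple ideals embeds in $\mathfrak h$ or in $\mathfrak j/\mathfrak h$, so $\mathfrak j$ is a compact Lie algebra. The same is true of its projection $\mathfrak c_0$ to $\mathfrak c$. Note that $\mathfrak u\oplus\mathfrak c_0$ contains $\mathfrak h$ and every $B_u$ with $u\in\mathfrak p$.

Put $\mathfrak m=\mathfrak l\oplus\mathfrak c_0$. Decompose $V=\bigoplus V_j$ into indecomposable $\mathfrak m$-modules, and choose an irreducible quotient $\bar V_j$ of each. Write $x_j$ and $\bar x_j$ for the components of $x$. Indecomposability has two consequences.

- Each $V_j$ is $\mathfrak l$-isotypic. So $u\in\mathfrak p$ has the same largest eigenvalue $\lambda_j(u)$ on $V_j$ and on $\bar V_j$, and $D_u=\lambda_j(u)$ on $V_j$.
- The eigenvalues on $V_j$ of a central element of $\mathfrak m$ all have the same real part. Since $[\mathfrak m,\mathfrak m]$ is traceless, the normalized trace $\chi_j(v)=\operatorname{tr}(v|V_j)/\dim V_j$ equals the normalized trace on $\bar V_j$, for every $v\in\mathfrak m$.

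By Schur's lemma, the center of $\mathfrak m$ acts on $\bar V_j$ through $\mathbb R$, or through $\mathbb R+\mathbb RJ$ for a complex structure $J$ commuting with $\mathfrak m$. Apply the unitary trick to $\mathfrak u+i\mathfrak p+[\mathfrak c_0,\mathfrak c_0]$, adding $\mathbb RJ$ in the second case. This gives an inner product on $\bar V_j$ for which $\mathfrak p$ is symmetric, and each $v\in\mathfrak u\oplus\mathfrak c_0$ is $\chi_j(v)I$ plus a skew map.

Also $\chi_j(\mathfrak h)=0$. Hence, for $b\in\mathfrak u\oplus\mathfrak c_0$ and $u'\in\mathfrak p$,
$$bx\equiv u'x\quad\Longrightarrow\quad\chi_j(b)|\bar x_j|^2=\langle\bar x_j,u'\bar x_j\rangle\ \text{ and }\ \langle x_j,bx_j\rangle=\langle x_j,u'x_j\rangle.\tag{8}$$
The second equality uses the inner product of $V$.

### B.3 An extremal imitating direction

Let $\mathcal X_1$ be the open dense set of points of $\mathcal X_0$ with every $\bar x_j\ne0$. Fix an $H$-orbit in $\mathfrak p$, and choose $u$ in it maximizing $\sum_j\lambda_j(u)$.

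**Step 1: The largest rates are attained.** By analyticity, there is $x\in\mathcal X$ such that every $\bar x_j$ has a nonzero component in the top eigenspace of $u$. Along $e^{tu}x$, as $t\to\infty$, the Rayleigh quotients of $u$ on all the $\bar V_j$ tend to $\lambda_j(u)$.

Approximate these points by points of $\mathcal X_1$, and apply Theorem 5.1 at each of them. By (8) and the compactness of $B_u$, we obtain $b\in B_u$ with
$$\chi_j(b)=\lambda_j(u)\quad\text{for all }j.$$

**Step 2: An inequality at every point.** Let $x\in\mathcal X_1$, and choose $u'\in\mathrm{Ad}_Hu$ with $bx\equiv u'x$. The first equality in (8) gives $\lambda_j(u)\le\lambda_j(u')$ for all $j$. By the choice of $u$, these are all equalities. The second equality in (8) then gives
$$\langle x_j,bx_j\rangle\le\lambda_j(u)|x_j|^2.\tag{9}$$
By continuity, (9) holds on all of $\mathcal X$.

**Step 3: Equality.** Let $T_t=\exp t(b-\lambda_j(u)I)$ on $V_j$. Since $e^{tb}$ preserves $\mathcal X$, inequality (9) shows that $|T_tx_j|$ is nonincreasing in $t$ for every $x\in\mathcal X$. These vectors $x_j$ span $V_j$, so $T_t$ is bounded for $t\ge0$.

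Moreover $\det T_t=1$, because $\chi_j(b)=\lambda_j(u)$. The semigroup is thus relatively compact in $\mathrm{GL}(V_j)$, and $T_{t_n}\to I$ for some $t_n\to\infty$. So $|T_tx_j|$ is constant, and (9) is an equality.

For $x$ and $u'$ as in Step 2, the vector $x_j$ therefore attains the largest Rayleigh quotient of $u'$ on $V_j$. It is a top eigenvector. Summing over $j$ gives
$$u'x=D_ux,\qquad bx\equiv D_ux\qquad(x\in\mathcal X_1).\tag{10}$$

**Step 4: Conclusion.** Conjugating (10) by $h\in H$ gives $bx\equiv D_{\mathrm{Ad}_hu}x$ on $h\mathcal X_1$. So $D_{\mathrm{Ad}_hu}x\equiv D_ux$ on the nonempty set $\mathcal X_1\cap h\mathcal X_1$. Pairing the $j$th component with $x_j$ shows that $\lambda_j(\mathrm{Ad}_hu)=\lambda_j(u)$. Hence $hD_uh^{-1}=D_{\mathrm{Ad}_hu}=D_u$.

The first part of (10) now says that $\mathcal X_1\subset H\ker(u-D_u)$. The right side is closed, which proves (C2) for $u$.

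For an invariant polynomial $f$, put $\partial f(x)=df_x((b-D_u)x)$. This is again an invariant polynomial, and it vanishes on $\mathcal X$ by (10). Applying this fact to $\partial^{n-1}f$ shows that $\partial^nf$ vanishes on $\mathcal X$ for all $n\ge1$. Therefore
$$f\big(e^{t(b-D_u)}x\big)=\sum_{n\ge0}\frac{t^n}{n!}\partial^nf(x)=f(x)\qquad(x\in\mathcal X).$$
So $e^{t(b-D_u)}\in\widehat H$, which proves (C3) for $u$.

Both conditions are unchanged when $u$ is replaced by $\mathrm{Ad}_hu$. The orbit was arbitrary, so the model is horospherical. ∎

## Appendix C. Proof of Corollary 5.6

By complete reducibility, $S$ fixes a point of $\mathbb R^d$, which we take as the origin. Write $\mathbb R^d=E_0\oplus\dots\oplus E_m$, where $E_0$ is fixed and the other summands are nontrivial and irreducible.

Let $a$ lie in the open positive chamber. For $h\in H$, the element $\mathrm{Ad}_ha$ is regular, so it is $U$-conjugate into that chamber. Hence $hF=\kappa F$ for some $\kappa\in U$. By (C2), every vector is then $U$-conjugate to one whose components in $E_1,\dots,E_m$ are highest weight vectors or zero.

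Let $\Sigma=\prod_{j\ge1}(E_j\setminus0)/\mathbb R_{>0}$ be the product of the spheres of rays. The group $\exp(\mathfrak a)N_+$ fixes every tuple of highest weight rays. So each $S$-orbit in $\Sigma$ is a $U$-orbit, and in particular it is closed.

Fix nonzero lowest weight vectors $z_j\in E_j$, and let $y_j\in E_j$ be any nonzero highest weight vectors. Under $e^{ta}$, the tuple of rays through $y_j+z_j$ tends to $(y_j)$ as $t\to+\infty$, and to $(z_j)$ as $t\to-\infty$. These two tuples thus lie in one orbit. It follows that $U$ is transitive on $\Sigma$.

Recall the map $\mu$ from the proof of Theorem 5.5. For $i\ne j$, the $U$-invariant function $\langle\mu(x_i),\mu(x_j)\rangle$ is constant on $\Sigma$. Its average over $x_i$ is zero, because $\mathfrak p$ has no nonzero $U$-fixed vector. So the spans of $\mu(E_i\setminus0)$ and $\mu(E_j\setminus0)$ are orthogonal.

The span of $\mu(E_j\setminus0)$ is the orthogonal complement in $\mathfrak p$ of the elements that act trivially on $E_j$. It is therefore the $\mathfrak p$-part of the sum of the simple ideals that act nontrivially on $E_j$. Hence each simple ideal acts on exactly one summand, and $S=\prod S_j$.

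Each $S_j$ is transitive on rays and rescales a highest weight vector by every positive factor. So it is transitive on $E_j\setminus0$. The connected closed linear groups with this property were classified by Tits; see Kramer (2003, Theorem 6.17). Those that are semisimple without compact factors are exactly the six types in the statement.

Conversely, for each of the six types, the cone of highest weight vectors in Section 5.4 is the whole space minus the origin. That construction gives a horospherical model, and adding the origin does not affect the margin. ∎
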